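# Counting Node Visits Makes the Weisfeiler–Lehman Subtree Kernel Complete at Linear Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multilayer graph kernels that lie between paths, which never repeat a node, and walks, which repeat nodes freely. Our model is the Weisfeiler–Lehman subtree recursion with one addition: each step reports how often the current node has been visited. We prove that, on graphs with at most $n$ nodes, depth $O(n)$ and $O(\log n)$ visits per node suffice to separate all non-isomorphic graphs. Since the recursion forgets the order of past visits, it is message passing on $2^{O(n)}$ states, whereas the Weisfeiler–Lehman hierarchy needs $n^{\Omega(n)}$ tuples to become complete. We also show that the position of the nonlinearity matters. When whole walks are pooled, as in graph convolutional kernel networks, completeness requires $\Omega(n)$ visits per node at any depth, and $O(n)$ visits suffice with one layer on connected graphs. Whether a constant number of visits is enough for the recursion remains open.

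## 1. Introduction

Many graph kernels describe a node by the substructures that start from it. Such a kernel is *complete* if non-isomorphic graphs receive different features (Gärtner et al., 2003). Kernels based on walks or subtree patterns are not complete. Like standard graph neural networks, they are bounded by the Weisfeiler–Lehman (WL) test (Shervashidze et al., 2011; Xu et al., 2019; Morris et al., 2019).

The graph convolutional kernel network (GCKN) of Chen, Jacob and Mairal (2020) goes beyond this bound by replacing walks with paths. To extend a path, one only needs to know which nodes have been used, and their order is irrelevant. It is natural to ask how much can be learned about a graph from this unordered memory.

The usual routes to completeness rely on ordered memory. Relational pooling enumerates the $n!$ orderings of the nodes (Murphy et al., 2019). The WL hierarchy needs tuples of length $\Omega(n)$ (Cai et al., 1992), hence $n^{\Omega(n)}$ states. Networks that recurse on subsets of nodes have only $2^n$ states, but their universality rests on the reconstruction conjecture (Cotta et al., 2021).

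In this paper, we show unconditionally that unordered memory is enough once a few repetitions are allowed. We equip the WL recursion with a visit counter at each node and prove two results for graphs with at most $n$ nodes.

- **Pooling after every step.** Depth $O(n)$ and at most $O(\log n)$ visits per node give a complete kernel (Theorem 1). A state is then described by $O(n)$ bits, too few to store an ordering of the nodes.
- **Pooling whole walks.** For GCKN-style pooling, the number of visits per node needed for completeness on connected graphs is $\Theta(n)$, whatever the number of layers (Theorem 2).

The first statement is the main result. It concerns expressiveness, and the resulting kernel takes single-exponential time to evaluate.

**Notation.** A graph $G=(\mathcal V,\mathcal E,a)$ is finite, simple and undirected, with attributes $a:\mathcal V\to\mathbb R^q$. Isomorphisms preserve attributes. We write $\mathcal N(u)$ for the neighbors of $u$, and $e_u\in\mathbb N^{\mathcal V}$ for its indicator vector. In a *lazy walk*, each step is either a *move* to a neighbor or a *stay* at the current node. The last node is the *head*. The *count* $\nu(v)$ is the number of occurrences of $v$, including stays. The walk has *budget* $c$ if all counts are at most $c$. Lazy walks with budget $1$ are exactly paths.

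## 2. Related Work on Graph Kernels

**Walk and path kernels.** A GCKN layer maps the attribute sequence of each path to a reproducing kernel Hilbert space (RKHS), then sums over the paths leaving a node. Kriege (2022) compares the analogous walk features with WL labels. Michel et al. (2023), Graziani et al. (2024) and Paolino et al. (2024) develop path-based networks and compare them with the WL hierarchy. Michel et al. also arrange the paths leaving a node into a tree, an object that goes back to Godsil (1981). Our recursion with budget $1$ computes the isomorphism type of this tree, up to the chosen depth.

**Weisfeiler–Lehman subtree kernels.** The WL labels satisfy

$$
a_j(u)=\operatorname{hash}\big(a_{j-1}(u),\ \{\!\{a_{j-1}(v):v\in\mathcal N(u)\}\!\}\big).\tag{1}
$$

Unrolling (1) gives the tree of lazy walks from $u$. The first argument corresponds to a stay, and the second to the moves. Repeated nodes go unnoticed.

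**Anonymous walks.** An anonymous walk records which of its positions hold the same node. Anonymous walks determine the neighborhood of their starting point (Micali and Zhu, 2016) and have been used as graph features (Ivanov and Burnaev, 2018). They amount to giving each visited node an identifier. Counters can imitate $n$ identifiers by taking $n$ distinct values, but this requires budget $\Omega(n)$ and length $\Omega(n^2)$. Theorem 1 works well below both thresholds.

**Isomorphism algorithms.** Goldberg (1983) and Corneil and Goldberg (1984) obtained combinatorial algorithms running in time $2^{O(n)}$, by individualizing nodes, refining partitions and decomposing into independent sections. Our proof borrows this decomposition and the principle of individualizing in a cell that has just shrunk. We also complement the edges between dense pairs of cells, as in Kiefer and Neuen (2024).

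Those methods keep the order of the individualized nodes and can access any node at any time. We show that a walker with a few counters can do without both abilities, so that the fixed local recursion (2) below is already complete. As an isomorphism test, Babai's (2016) quasipolynomial group-theoretic algorithm is much faster.

## 3. Graph Kernels with Visit Counts

We first define the recursion and state its completeness. We then turn to the pooling of whole walks.

### 3.1. Construction of the Feature Map

A *state* is a pair $(u,\nu)$ consisting of a node and a count vector. At layer $j$, let $\sigma_j$ be the kernel mapping of a Gaussian or Dirac kernel. We only use the fact that such a mapping sends distinct points to linearly independent vectors.

**Definition 1 (Visit-count feature map).** Fix a depth $k$ and a budget $c$. Set $\varphi_j(u,\nu)=0$ if $\nu(u)>c$. Otherwise, set $\varphi_0(u,\nu)=\sigma_0(a(u),\nu(u))$ and

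$$
\varphi_j(u,\nu)=\sigma_j\Big(a(u),\ \nu(u),\ \varphi_{j-1}(u,\nu+e_u),\ \sum_{v\in\mathcal N(u)}\varphi_{j-1}(v,\nu+e_v)\Big).\tag{2}
$$

The node features, graph features and kernel are

$$
\varphi(u)=\varphi_k(u,e_u),\qquad \Phi(G)=\sum_{u\in\mathcal V}\varphi(u),\qquad K(G,G')=\langle\Phi(G),\Phi(G')\rangle .
$$

The recursion reads $\nu$ only at the current node. It uses no identifiers and no randomness.

With $c=1$, node features are incomplete at every depth. Join a new node $u$ to two adjacent nodes of a $5$-cycle, or to two non-adjacent ones. The two graphs are not isomorphic, but they have the same tree of paths from $u$.

### 3.2. Completeness

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $k\ge Cn$ and $c\ge C\log n$. Let $G,G'$ be connected graphs with at most $n$ nodes, with feature maps $\varphi,\varphi'$. Then $\varphi(u)=\varphi'(u')$ if and only if some isomorphism from $G$ to $G'$ maps $u$ to $u'$.*

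**Corollary 1.** *For these parameters, $\Phi$ separates all non-isomorphic graphs with at most $n$ nodes. Moreover, $K$ is strictly positive definite on the isomorphism classes of connected graphs with at most $n$ nodes.*

*Proof.* Distinct node features are linearly independent, so $\Phi(G)$ determines their multiset. By Theorem 1, it therefore determines the multiset of components of $G$. Non-isomorphic connected graphs share no node feature, so their graph features are linearly independent. ∎

In particular, for a finite set of attributes, the RKHS of $K$ contains every isomorphism-invariant real function on connected graphs with at most $n$ nodes.

**Idea of the proof.** Equal features allow us to follow any walk in $G$ by a matching walk in $G'$. We mark selected nodes by staying on them until their count encodes a label. Many nodes must share a label, but two marks need different labels only if the earlier marks did not already tell the two nodes apart.

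We choose each mark so that a set of candidates shrinks by a constant factor. Labels are then $O(\log n)$, and their sum is $O(n)$. Reaching the next mark may require crossing non-edges. We do this through short detours, spread evenly over the graph. Finally, any inconsistency between the two walks can be traced back to a wrong label, with only $O(\log n)$ further visits per node.

**Complexity.** Computing (2) involves only count vectors of total at most $k+1$. The number of states is therefore at most

$$
n\binom{n+k+1}{n}\le n\,2^{n+k+1},
$$

which is $2^{O(n)}$ for $k=\lceil Cn\rceil$. Dirac features are compared by sorting, layer by layer. Gaussian kernel values are computed by the corresponding recursion on pairs of states. Both take $2^{O(n)}$ operations once the distances between attributes are known. Thus the dynamic program for paths of Bellman (1962) and Held and Karp (1962) yields an isomorphism test when subsets are replaced by multisets of linear size.

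**Interpretation as a path model.** Let $G^{(c)}$ be obtained by replacing each node with a clique of $c$ copies carrying its attribute. Join all copies of adjacent nodes, and flag the edges inside the cliques.

**Corollary 2.** *Let $c\ge C\log n$. Among connected graphs with at most $n$ nodes, $(G,u)$ is determined by the tree of all paths of $G^{(c)}$ from a copy of $u$, labeled with attributes and edge flags.*

*Proof.* A path of $G^{(c)}$ projects to a lazy walk of $G$ with budget $c$. If its head has count $h$, the path has $c-h$ flagged extensions, so its subtree reveals $h$. A move that produces count $h$ has $c-h+1$ lifts. Dividing by these multiplicities recovers the sum in (2). By induction on $j$, the tree determines $\varphi(u)$. ∎

### 3.3. Pooling Whole Walks

Recursion (2) applies a nonlinearity after each pooling step. GCKN instead encodes a whole path and pools once. We now give this second scheme the same information.

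Given node features $\psi$, the *word* of a lazy walk lists, for each position, the feature of the current node, its count so far, and whether the step was a stay. A *histogram layer with budget $c$* assigns to $u$ a function of the multiset of words of the lazy walks from $u$ with budget $c$. The first layer uses $\psi=a$. GCKN-path layers of any length are special cases, with exact or Nyström features and with sum, mean or max pooling.

**Theorem 2.**

1. *If $c\ge12n$, the word histograms of one layer, summed over starting nodes, are linearly independent across the isomorphism classes of connected graphs with at most $n$ nodes.*
2. *For every $c\ge1$, there are non-isomorphic connected graphs with $24c+14$ nodes and constant attributes on which every sequence of histogram layers with budget $c$ produces the same multiset of node features.*

Pooling after every step thus reduces the required budget exponentially. Stacking more histogram layers cannot replace it.

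### 3.4. Limitations

The linear depth in Theorem 1 is optimal up to a constant: nodes of cycles of lengths $n$ and $n-1$ have equal features when $k<(n-2)/2$. We do not prove that the logarithmic budget is optimal. Our only lower bound is $c\ge2$, from Section 3.1. We have not optimized $C$, and we make no empirical claim.

## References

- Babai, L. Graph isomorphism in quasipolynomial time. *STOC*, 2016.
- Bellman, R. Dynamic programming treatment of the travelling salesman problem. *J. ACM*, 1962.
- Cai, J.-Y., Fürer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- Chen, D., Jacob, L., and Mairal, J. Convolutional kernel networks for graph-structured data. *ICML*, 2020.
- Corneil, D. and Goldberg, M. A non-factorial algorithm for canonical numbering of a graph. *J. Algorithms*, 1984.
- Cotta, L., Morris, C., and Ribeiro, B. Reconstruction for powerful graph representations. *NeurIPS*, 2021.
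- Gärtner, T., Flach, P., and Wrobel, S. On graph kernels: Hardness results and efficient alternatives. *COLT*, 2003.
- Godsil, C. Matchings and walks in graphs. *J. Graph Theory*, 1981.
- Goldberg, M. A nonfactorial algorithm for testing isomorphism of two graphs. *Discrete Applied Mathematics*, 1983.
- Graziani, C., Drucks, T., Jogl, F., Bianchini, M., Scarselli, F., and Gärtner, T. The expressive power of path-based graph neural networks. *ICML*, 2024.
- Held, M. and Karp, R. A dynamic programming approach to sequencing problems. *J. SIAM*, 1962.
- Hella, L. Logical hierarchies in PTIME. *Information and Computation*, 1996.
- Ivanov, S. and Burnaev, E. Anonymous walk embeddings. *ICML*, 2018.
- Kiefer, S. and Neuen, D. Bounding the Weisfeiler–Leman dimension via a depth analysis of I/R-trees. arXiv:2402.03274, 2024.
- Kriege, N. Weisfeiler and Leman go walking: Random walk kernels revisited. *NeurIPS*, 2022.
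- Lovász, L. Operations with structures. *Acta Math. Acad. Sci. Hungar.*, 1967.
- Micali, S. and Zhu, Z. A. Reconstructing Markov processes from independent and anonymous experiments. *Discrete Applied Mathematics*, 2016.
- Michel, G., Nikolentzos, G., Lutzeyer, J., and Vazirgiannis, M. Path neural networks: Expressive and accurate graph neural networks. *ICML*, 2023.
- Morris, C., et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.
- Murphy, R., Srinivasan, B., Rao, V., and Ribeiro, B. Relational pooling for graph representations. *ICML*, 2019.
- Paolino, R., Maskey, S., Welke, P., and Kutyniok, G. Weisfeiler and Leman go loopy: A new hierarchy for graph representational learning. *NeurIPS*, 2024.
- Shervashidze, N., Schweitzer, P., van Leeuwen, E. J., Mehlhorn, K., and Borgwardt, K. Weisfeiler–Lehman graph kernels. *JMLR*, 2011.
- Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? *ICLR*, 2019.

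# Appendix

Appendix A collects facts about equitable partitions. Appendix B proves Theorem 1, and Appendix C proves Theorem 2.

## A. Useful Results about Equitable Partitions

Let $G,G'$ be connected graphs, and let $\mathcal U=\mathcal V\sqcup\mathcal V'$. All partitions of $\mathcal U$ below refine the partition by attributes.

A partition is *equitable* if nodes in the same class have equally many neighbors in each class. It is *anchored* if, in addition, some class consists of one node of $G$ and one node of $G'$. A *cell* is the intersection of a class with $\mathcal V$. For a union $X$ of cells, $X'$ denotes the corresponding subset of $\mathcal V'$.

**Lemma 1.** *In an anchored partition, every class has equally many nodes in $G$ and in $G'$.*

*Proof.* Suppose that classes $A,B$ are joined by an edge. Let $d>0$ be the degree from $A$ to $B$, and $\bar d>0$ the degree from $B$ to $A$. Then $d|A\cap\mathcal V|=\bar d|B\cap\mathcal V|$, and likewise in $\mathcal V'$. The claim therefore passes from $A$ to $B$. It holds for the anchoring class, and both graphs are connected. ∎

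Fix an anchored partition. The *density* of two cells $X,Y$, possibly equal, is $|\mathcal N(x)\cap Y|/|Y|$ for $x\in X$. It is symmetric in $X,Y$ and has the same value for $X',Y'$. The pair is *dense* if its density exceeds $3/4$.

The *flip* $F$ is the graph on $\mathcal U$ obtained by complementing adjacency on every dense pair, separately in $G$ and $G'$, without creating loops. It has two immediate properties.

- **(F1)** A node has at most $\frac34|Y|$ neighbors in $F$ inside any cell $Y$.
- **(F2)** Two distinct nodes of the same graph that are non-adjacent in $F$ are adjacent in that graph if and only if their cells form a dense pair.

Link two cells if $F$ has an edge between them. A *section* is the union of the cells in a connected component of this relation. A *piece* is a connected component of $F$. Two pieces have the same *type* if the subgraphs they induce are isomorphic by a map that preserves classes. A section $S$ is *discordant* if $S$ and $S'$ contain different numbers of pieces of some type.

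**Lemma 2.**

1. *For a piece $P$ in a section $S$, the ratio $|P\cap X|/|X|$ is the same for all cells $X\subseteq S$.*
2. *If $U$ is a union of sections and no class-preserving isomorphism maps $G[U]$ to $G'[U']$, then $U$ contains a discordant section.*
3. *A discordant section contains no singleton cell.*

*Proof.* For linked cells $X,Y$, let $d,\bar d>0$ be the two degrees in $F$. Then $d|P\cap X|=\bar d|P\cap Y|$ and $d|X|=\bar d|Y|$. This proves the first claim.

If $U$ has no discordant section, match the pieces of $U$ and $U'$ by type. By (F2), the union of the resulting isomorphisms is an isomorphism. This proves the second claim.

A singleton cell has density $0$ or $1$ with every cell, so its node is isolated in $F$. It therefore forms a section on its own, and this section is not discordant. ∎

**Lemma 3.** *Let $\hat\pi$ be anchored, with flip $\hat F$. Let $\pi$ be an anchored refinement with a class $\{p,p'\}$, where $p\in\mathcal V$ and $p'\in\mathcal V'$.*

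1. *The piece $P$ of $\hat F$ containing $p$ is a union of sections of $\pi$, and $P'$ is the piece of $\hat F$ containing $p'$.*
2. *Let $X$ be a cell in a section $S$ of $\pi$, and let $\hat X\supseteq X$ be its cell in $\hat\pi$. If $y\notin S$ is adjacent in $\hat F$ to a node of $X$, then it is adjacent in $\hat F$ to all of $X$, and $|X|\le\frac34|\hat X|$.*

*Proof.* Between two cells of $\pi$, the graph $\hat F$ is either the original graph or its complement. By Lemma 1, $\pi$ is therefore equitable for $\hat F$. Hence the distance to $\{p,p'\}$ in $\hat F$ is constant on each class, and the nodes at finite distance form a union of classes.

A cell inside $P$ and a cell outside $P$ have no edge between them in $\hat F$. Their density is thus $0$ or $1$, so they are not linked in $\pi$. This proves the first claim.

By (F2) for $\pi$, the node $y$ is adjacent in $G$ to all of $X$ or to none of it. The same then holds in $\hat F$. The size bound follows from (F1) for $\hat\pi$. ∎

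## B. Proof of Theorem 1

Isomorphisms preserve (2), which proves one implication. For the converse, suppose that $\varphi(u)=\varphi'(u')$ and that no isomorphism maps $u$ to $u'$. We construct an infinite strictly decreasing sequence of subsets of $\mathcal V$, which is impossible.

Put $L=1+\log_{4/3}n$, and define

$$
c_0=128L+16,\qquad k_0=618n+64L+4.
$$

Choose the absolute constant $C$ large enough that the hypotheses imply

$$
c>c_0+2\log_2(2n),\qquad k>k_0+4n.\tag{3}
$$

### B.1. Matched walks and marks

Two lazy walks from $u$ and $u'$, of the same length, are *matched* if their states after $m$ steps have equal features at layer $k-m$, for every $m$ up to that length. At every time, their heads have equal attributes and equal counts. In particular, the largest counts in the two graphs are equal.

Suppose that matched walks have length less than $k$ and all counts less than $c$. By (2) and linear independence, we may extend them in two ways.

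- Staying in both graphs keeps them matched.
- There is a bijection $\beta$ between the neighborhoods of the two heads such that moving to $x$ and $\beta(x)$ keeps them matched, for every $x$.

This is a bijective game in the sense of Hella (1996). We specify steps in $G$ and let $\beta$ supply those in $G'$.

To *pass through* a node is to move to it and then stay once. This adds $2$ to its count.

To *mark* the heads with a label $\ell\in\mathbb N$, let $h$ be their current count. Let $2^b$ be the least power of two exceeding $\max(h,4\ell+3)$, and stay until the count is

$$
z=2^b+4\ell+1\le4\max(h,4\ell+3).\tag{4}
$$

Both $z$ and $z+2$ are odd and determine $\ell$: remove the leading binary digit, divide by $4$ and round down.

A *configuration* consists of matched walks in which pairs $(p_0,p_0'),\dots,(p_t,p_t')$ have been marked, with labels $\ell_i$ and counts $z_i$. Let $\pi_{-1}$ be the partition by attributes. Obtain $\pi_i$ from $\pi_{i-1}$ by splitting off $\{p_i,p_i'\}$ and taking the coarsest equitable refinement. We require four conditions.

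- **(C1)** The nodes $p_i,p_i'$ lie in one class of $\pi_{i-1}$. Its cell is denoted by $X_i$.
- **(C2)** The marked nodes are distinct and still have counts $z_i$. All other counts are even. The heads are $(p_t,p_t')$ or are both unmarked.
- **(C3)** If $i<j$ and $p_j\in X_i$, then $\ell_i\ne\ell_j$.
- **(C4)** The length is at most $k_0$, and all counts are at most $c_0$.

Passing through an unmarked node of $G$ preserves (C2). Indeed, its partner had the same even count and is therefore unmarked too.

### B.2. Matched walks respect the refined partition

**Lemma 4.** *In a configuration, the two heads lie in the same class of $\pi_t$.*

*Proof.* Write the passage from $\pi_{-1}$ to $\pi_t$ as a sequence of partitions $Q_0,\dots,Q_R$, with $R<2n$, in which each step splits one class in two. There are two kinds of splits.

- A *mark split* separates $\{p_i,p_i'\}$ from the rest of its class.
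- A *degree split* separates the nodes of a class according to a threshold on their number of neighbors in a class of the preceding partition.

For a pair separated by $\pi_t$, its *rank* is the least $r$ such that $Q_r$ separates it. Matched heads have equal attributes, so they never have rank $0$. Suppose that the heads are separated. We extend the walks so that their rank decreases forever.

*The descent.* Suppose that the heads have rank $r$, and that split $r$ is a degree split with respect to a class $Y$ of $Q_{r-1}$. The heads have different numbers of neighbors in $Y$. Thus, for some neighbor $y$, exactly one of $y$ and $y'=\beta(y)$ lies in $Y$. Move to $(y,y')$, whose rank is less than $r$.

Let $h$ be the common count of $y,y'$ before this move. If $h$ is even, or if $(y,y')$ is a marked pair $(p_i,p_i')$, stay once. Otherwise, do not stay.

Under this rule, even counts remain even. An odd count becomes even unless its node is entered as part of its own marked pair. No pair occurs twice, because ranks decrease. Consequently, just before any move, a node with an odd count is some $p_j$ or $p_j'$, and its count is $z_j$ or $z_j+2$.

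*The descent never meets a mark split.* By (C2), the initial heads are not separated by a mark split. Suppose that we later move to a pair $(y,y')$ whose rank $s$ is the mark split of index $i$. By symmetry, assume that $y=p_i$ and $y'\in X_i'\setminus\{p_i'\}$.

Every pair containing $p_i$ but not $p_i'$ has rank at most $s$, so no such pair occurred earlier in the descent. The count of $p_i$ before the move is therefore $z_i$ or $z_i+2$. The node $y'$ has the same count. Hence $y'=p_j'$ for some $j\ne i$ with $\ell_j=\ell_i$.

If $j<i$, the class of $p_j'$ in $\pi_{i-1}$ is contained in $\{p_j,p_j'\}$ and cannot contain $p_i$. If $j>i$, then (C1) gives $p_j\in X_i$, contradicting (C3). Both cases are impossible, so every split met is a degree split.

*The descent stays within the budget.* It uses fewer than $4n$ steps. Write $Q_r(x)$ for the class of $x$ in $Q_r$. We claim that, once a pair of rank $r$ has been processed, every $x\in\mathcal U$ has count at most

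$$
c_0+2\log_2|Q_{r-1}(x)|.\tag{5}
$$

This holds initially by (C4). Suppose that the next pair $(y,y')$ has rank $s<r$. Its nodes lie in the two parts into which $Q_s$ splits a class $A$ of $Q_{s-1}$. One of these parts has size at most $|A|/2$, and $Q_{r-1}$ refines $Q_s$. Applying (5) to the node in that part bounds the *common* count of $y,y'$ by

$$
h\le c_0+2\log_2|A|-2.
$$

We add at most $2$ to both counts, so (5) holds for both nodes at rank $s$. Other counts do not change, and their classes can only grow.

By (3), all these extensions are available. The rank thus decreases forever, a contradiction. ∎

Applied immediately after marking $(p_t,p_t')$, Lemma 4 shows that this pair is a class of $\pi_t$. Hence $\pi_t$ is anchored. Let $F_t$ be its flip, and set $F_{-1}=G\sqcup G'$.

### B.3. Choosing the next mark

Start by marking $(p_0,p_0')=(u,u')$ with the label $\ell_0=\lfloor2\log_{4/3}n\rfloor+1$. Let $P_t,P_t'$ be the components of $F_{t-1}$ containing $p_t,p_t'$. We maintain the following invariant.

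- **(I)** No isomorphism $G[P_t]\to G'[P_t']$ preserves the classes of $\pi_{t-1}$ and maps $p_t$ to $p_t'$.

It holds for $t=0$ by assumption. We now describe round $t$, which produces the next mark. Cells, sections and pieces refer to $\pi_t$. A hat denotes a cell of $\pi_{t-1}$. Condition (C4) is checked in Section B.4.

**Step 1: choose a destination.** By Lemma 3, $P_t$ is a union of sections. For $t=0$ this holds because $P_0=\mathcal V$. By (I) and Lemma 2, there is a discordant section $S\subseteq P_t\setminus\{p_t\}$.

Take a shortest path $y_0=p_t,y_1,\dots,y_m$ from $p_t$ to $S$ in $F_{t-1}$, and call it the *route*. The nodes $y_0,\dots,y_{m-1}$ lie in $P_t\setminus S$. Let $X$ be the cell of $y_m$. The node $y_{m-1}$ is adjacent in $F_{t-1}$ to all of $X$, by Lemma 3, or by (F2) when $t=0$. Moreover,

$$
|X|\le\tfrac34|\hat X|\qquad\text{if }t\ge1.\tag{6}
$$

Every piece of $S$ meets $X$, by Lemma 2. We may therefore take $x=y_m$ in a smallest piece of $S$.

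**Step 2: travel to a neighbor $g$ of $x$.** If $p_t$ is adjacent to $x$ in $G$, set $g=p_t$. Otherwise, follow the route, passing through each node that is entered.

A route edge $yw$ that is not an edge of $G$ needs a detour. In that case $t\ge1$, and the cells $\hat Y\ni y$ and $\hat W\ni w$ form a dense pair. Both have more than four nodes, because $y,w$ are non-adjacent. Choose *relays*

$$
r\in(\mathcal N(w)\cap\hat Y)\setminus\{p_t\},\qquad
\bar r\in(\mathcal N(y)\cap\mathcal N(r)\cap\hat W)\setminus\{p_t\},
$$

and follow $y,\bar r,r,w$. There are more than $\frac34|\hat Y|-1$ choices for $r$, and then more than $\frac12|\hat W|-1$ choices for $\bar r$. The relays are unmarked, since $p_0,\dots,p_{t-1}$ are singleton cells of $\pi_{t-1}$.

If the last route edge needs a detour and $S$ has several pieces, require also that $r$ lie outside the piece of $x$. By Lemma 2, that piece contains at most half of each cell, hence at most half of $\hat Y$. Since $p_t\notin\mathcal N(x)$, more than $\frac14|\hat Y|$ choices remain.

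In all cases, *each relay can be chosen among more than a quarter of its cell in $\pi_{t-1}$*. We fix the choice in Section B.4.

Stop just before the final move to $x$, and call the heads $(g,g')$. They lie in one class, by Lemma 4. Either $S$ is a single piece, or $g$ lies outside the piece of $x$.

**Step 3: reach pieces of different types.** Suppose first that $S$ is a single piece. Pass through $x$. Its partner lies in $X'$, by Lemma 4. The partner's piece cannot have the type of $S$: it would then equal $S'$ by cardinality, and $S$ would not be discordant.

Suppose next that $g$ lies outside the piece of $x$. By (F2), the cell $Z$ of $g$ forms a dense pair with $X$. Put

$$
\delta=|X\setminus\mathcal N(g)|=|X'\setminus\mathcal N(g')|<\tfrac14|X|.
$$

The nodes counted by $\delta$ lie in the pieces of $g$ and $g'$, respectively.

Apply Lemma 4 to each possible pass through a node of $\mathcal N(g)\cap X$. This shows that $\beta$ maps $\mathcal N(g)\cap X$ into $\mathcal N(g')\cap X'$, and hence onto it, as the two sets have equal size. If some node of $\mathcal N(g)\cap X$ and its image lie in pieces of different types, pass through that pair.

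Otherwise, let $n_\tau$ and $n_\tau'$ count the nodes of $X$ and $X'$ that lie in pieces of type $\tau$. Writing $\tau(g)$ for the type of the piece of $g$, we have

$$
n_\tau-\delta\,\mathbf 1_{\tau=\tau(g)}=n'_\tau-\delta\,\mathbf 1_{\tau=\tau(g')}\qquad\text{for all }\tau.
$$

Since $S$ is discordant, $n_\tau\ne n'_\tau$ for some $\tau$. Hence $\delta>0$, $g\in S$ and $\tau(g)\ne\tau(g')$.

Let $P$ be the piece of $g$. Then $\delta=n_{\tau(g)}-n'_{\tau(g)}$ is a positive multiple of $|P\cap X|$. Thus $|P\cap X|<\frac14|X|$, and Lemma 2 gives $|P\cap Z|<\frac14|Z|$. In this case we remain at $(g,g')$.

**Step 4: mark.** Call the current heads $(p_{t+1},p_{t+1}')$. They lie in one class and in pieces of different types, so (C1) and (I) hold at index $t+1$. Also,

$$
P_{t+1}\subseteq S\subseteq P_t\setminus\{p_t\}.\tag{7}
$$

In particular, later routes avoid all earlier marks. Step 3 has one of two outcomes.

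- **(A)** $X_{t+1}=X$, to which (6) applies.
- **(B)** $|X_{t+1}\cap P_{t+1}|<\frac14|X_{t+1}|$.

Mark the heads with the label $\ell_{t+1}$, where

$$
\ell_j=\big\lfloor\log_{4/3}\big(|X_j|\cdot|X_j\cap P_j|\big)\big\rfloor\qquad(j\ge1).
$$

To check (C3), first note that $\ell_j<\ell_0$ for all $j\ge1$. Now let $1\le i<j$ with $p_j\in X_i$. Since the partitions refine one another and $X_j\subseteq P_{j-1}$, we have $X_j\subseteq X_i\cap P_i$.

If mark $j$ has outcome (A), then (6) gives $|X_j|\le\frac34|X_i|$. If it has outcome (B), then $|X_j\cap P_j|<\frac14|X_i\cap P_i|$. In either case, one factor in the product drops to at most $3/4$ of its earlier value, and the other does not increase. Hence $\ell_j<\ell_i$.

### B.4. Bounding the counts and the length

We now verify (C4). The bounds below apply to every initial portion of the construction, including any possible final pass in Step 3. They depend only on choices already made. Thus (C4) holds, by induction on time, whenever Lemma 4 is invoked.

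Define the *scale* of a cell $Y$ as $\lfloor\log_{4/3}|Y|\rfloor$. There are at most $L$ scales. Any two cells arising in the construction are disjoint or nested.

**Relays.** Give each use of a relay the scale of the cell from which it is chosen. Always choose an eligible node with the fewest previous uses at that scale. We claim that no node is used more than $16$ times at one scale.

A detour uses one relay in the cell of each endpoint of its route edge. Charge each use to that endpoint. By (7), a node occurs among $y_0,\dots,y_{m-1}$ in at most one round, where it is charged at most twice. Whenever it is charged as $y_m$, the scale of its cell then drops, by (6). So each node is charged at most three times per scale.

Consider a choice from a cell $Y$ of scale $s$. Let $Y^*$ be the largest cell of scale $s$ that contains $Y$. Every earlier use at scale $s$ inside $Y$ was charged to a node of $Y^*$. There are at most $3|Y^*|<4|Y|$ such uses. Since more than $|Y|/4$ nodes are eligible, one of them has fewer than $16$ uses. This proves the claim.

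**Counts.** Before being marked, a node is entered at most $16L$ times as a relay, once as an inner route node, and once in Step 3. Its count is therefore at most $32L+4$. Every label is at most $2L$. By (4), all counts are at most $128L+16=c_0$.

**Labels.** For $j\ge1$, we have $\ell_j\le2\log_{4/3}|X_j|$.

Among marks $j\ge2$ with outcome (A), cells $X_j$ of equal scale are disjoint, by (6). At most $n(3/4)^s$ of them have scale $s$. Their labels sum to at most

$$
\sum_{s\ge0}2(s+1)\,n\,(3/4)^s=32n.
$$

For marks with outcome (B), the sets $X_j\setminus P_j\subseteq P_{j-1}\setminus P_j$ are disjoint and have size at least $\frac34|X_j|$. Since $\ell_j\le3|X_j|$, these labels sum to at most $4n$. Including $j=0,1$ gives

$$
\sum_j\ell_j\le36n+4L.
$$

**Length.** By (7), the routes have at most $n$ edges in total. Each edge costs at most three passes, so travel takes at most $6n$ steps. The counts $h_j$ just before marking therefore sum to at most $6n+1$. By (4), the total length is at most

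$$
6n+4\sum_j(h_j+4\ell_j+3)\le618n+64L+4=k_0.
$$

This proves (C4), so every round can be completed. But (7) then gives an infinite strictly decreasing sequence of subsets of $\mathcal V$. This contradiction proves Theorem 1. ∎

## C. Proof of Theorem 2

### C.1. A linear budget is sufficient

Fix a connected graph $H$ with at most $n$ nodes. We construct a lazy walk with budget $12n$ that covers every edge of $H$ and has the following property.

- **(U)** Just before any move to a previously visited node, no other node has the same count as that node.

Follow the tour of a depth-first search tree of $H$. It has at most $2n-1$ node occurrences. A node is *active* from its first occurrence until it is retired at its last. Between operations, active nodes have distinct positive counts divisible by $3$, and retired nodes have counts congruent to $2$ modulo $3$.

Let $M$ be the largest count assigned to an active node so far, initially $0$. At each occurrence in the tour, stay until the count is $M+3$, and update $M$. At the last occurrence of a node $v$, retire it as follows.

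1. Stay once. Now $v$ is the only node whose count is congruent to $1$ modulo $3$.
2. List its active neighbors $w_1,\dots,w_d$ by decreasing count. For each $i$, move to $w_i$ and raise its count by staying. The target is $M+3$ for $i=1$, after which we update $M$. For $i>1$, the target is the former count of $w_{i-1}$. Then return to $v$ and stay twice.
3. Stay once more at $v$.

These operations preserve the conditions on the counts and ensure (U). In a depth-first search, all neighbors of a node are discovered before its last occurrence. Hence each edge is traversed when its first endpoint retires. Finally, $M\le3(2n-1)+3n$, so every count is at most $M+3(n-1)+2<12n$.

Consider a lazy walk with the same word in any graph $G$. By induction on the position, it has the same pattern of repeated nodes. Indeed, stays are indicated, a move producing count $1$ enters a new node, and every other move is determined by (U).

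Walks with this word therefore correspond bijectively to injective attribute-preserving homomorphisms from $H$ to $G$. Their number $\operatorname{inj}(H,G)$ is a coordinate of the summed histogram.

We conclude with the classical triangularity argument (Lovász, 1967). Order any finite family of non-isomorphic connected graphs by the number of nodes plus edges. The matrix $\operatorname{inj}(H,G)$ is then triangular, with a positive diagonal. The histograms are thus linearly independent. ∎

### C.2. A linear budget is necessary

We use the parity gadgets of Cai, Fürer and Immerman (1992), arranged in a ring around two shared hubs. Let $m=4c+2$. For $\tau\in\mathbb Z_2^m$, the graph $G_\tau$ has the following groups of nodes, called *fibers*:

- the hubs $h_0,h_1$;
- for each $i\in\mathbb Z_m$, the ring nodes $r_i^0,r_i^1$;
- for each $i\in\mathbb Z_m$, the connectors $(i,\lambda,\rho)$, with $\lambda,\rho\in\mathbb Z_2$.

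The connector $(i,\lambda,\rho)$ is adjacent to $r_i^\lambda$, $r_{i+1}^\rho$ and $h_{\lambda+\rho+\tau_i}$. The graph is connected and has $6m+2=24c+14$ nodes. We compare $G_0$ with $G_{e_1}$, where $e_i$ is the $i$-th unit vector.

**The graphs are not isomorphic.** Hubs, ring nodes and connectors are recognized by their degrees $2m$, $4$ and $3$. The ring nodes, together with the neighbors of $h_b$, induce a graph in which a connector links $r_i^\lambda$ to $r_{i+1}^{\lambda+\tau_i+b}$. Since $m$ is even, for either hub this graph consists of two cycles in $G_0$ and one cycle in $G_{e_1}$.

**Symmetries.** For $\alpha\in\mathbb Z_2^m$ and $\gamma\in\mathbb Z_2$, consider the map

$$
r_i^\lambda\mapsto r_i^{\lambda+\alpha_i},\qquad
(i,\lambda,\rho)\mapsto(i,\lambda+\alpha_i,\rho+\alpha_{i+1}),\qquad
h_b\mapsto h_{b+\gamma}.
$$

It is a fiber-preserving isomorphism $G_\tau\to G_{\tau'}$, where $\tau_i'=\tau_i+\alpha_i+\alpha_{i+1}+\gamma$. In particular, all graphs $G_{e_j}$ are isomorphic by fiber-preserving maps.

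Taking $\alpha$ constant with $\gamma=0$, or $\alpha$ alternating with $\gamma=1$, gives automorphisms. Together, they act transitively on every fiber.

**The histograms agree.** Fix $u$ in $G_0$ and $u'$ in the same fiber of $G_{e_1}$. Fix a sequence of fibers followed by a lazy walk with budget $c$ in either graph.

The sequence contains at most $2c$ hub positions, so it has at most $4c<m$ steps between hubs and connectors. For some $j$, it therefore has no step between the hubs and the $j$-th connector fiber. The lazy walks following this sequence are then the same in $G_0$ and $G_{e_j}$.

Compose this identification with a fiber-preserving isomorphism $G_{e_j}\to G_{e_1}$ that maps $u$ to $u'$. Doing so for every fiber sequence gives a bijection between the lazy walks with budget $c$ from $u$ and from $u'$. It preserves fibers, counts and stays.

By induction on the layers, the feature of a node depends only on its fiber and is the same in both graphs. The two multisets of node features are therefore equal at every depth. ∎
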